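\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\qed}{\hfill $\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}{\noindent\textbf{Proof: }}{\qed \smallbreak}

\begin{document}

\title{Bursts of Two Packets Force Linear Latency\\
of Deterministic Broadcasting in Multiple Access Channels\\
at Every Fixed Injection Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for deterministic broadcasting on a multiple access channel with $n$ stations and a leaky-bucket adversary.
For every fixed injection rate $\rho>0$, however small, burstiness~$2$ suffices to force $\Omega(n)$ queued packets and latency $\Omega(n)$, even on average over packets.
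This holds with collision detection, with unlimited control bits, and without jamming.
The constant we obtain is doubly exponentially small in~$1/\rho^2$.
In contrast, a randomized algorithm with collision detection has constant expected latency at rate $1/20$ and burstiness~$2$.
Together with a bound for heavy load, the result shows that the optimal deterministic worst-case latency is $\Theta\bigl(\frac{n}{1-\rho-\lambda}+\frac{\beta}{1-\lambda}\bigr)$, for burstiness $\beta\ge 2$ and jamming rate $\lambda<1-\rho$, provided that $\frac{\rho}{1-\lambda}$ is bounded away from zero and $n$ is sufficiently large.
For $\beta\ge 2$, we also prove three of the four conjectures of Anantharamu, Chlebus, Kowalski and Rokicki.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We ask how long packets must wait when access to a shared channel is arbitrated without randomness.
There are $n$ stations.
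An adversary injects packets at rate~$\rho$, may jam rounds at rate~$\lambda$, and has burstiness~$\beta$.

Anantharamu, Chlebus, Kowalski and Rokicki~\cite{ACKR} used this model to question the view that randomization is indispensable for dynamic traffic.
Their best latency bounds are of two kinds.
Binary search gives latency $\cO(\beta\log n)$ without jamming, but only at rates $\cO(1/\log n)$.
Passing a token around all the stations works whenever $\rho+\lambda<1$, but its latency is linear in~$n$ even if the channel is almost idle.
They analyzed specific algorithms, stated several impossibilities as conjectures, and proposed average latency as a subject for future work.

This leaves open whether a deterministic algorithm can use some fixed fraction of the bandwidth with latency $o(n)$.
Randomized algorithms do so with expected latency independent of~$n$.
A deterministic algorithm has reasons to hope for the same.
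Stations can use arrival times to break symmetry, and when $\beta=2$ at most two packets share an arrival time.
At a small rate, almost all rounds are free for coordination, and a single round can test many of these pairs at once.

We show that no such algorithm exists.
At every fixed rate, an adversary that injects two packets at a time can keep a constant fraction of the stations waiting, for half of all time.

\paragraph{An outline of the results and methods.}

We write $\sigma=\frac{\rho}{1-\lambda}$ for the \emph{load} and $\varepsilon=1-\rho-\lambda>0$ for the \emph{slack}.
Table~\ref{tab:results} summarizes the bounds.

The main result is Theorem~\ref{thm:main}.
For each load $\sigma$ there is a number $g=2^{2^{\cO(1/\sigma^2)}}$ such that, for $n\ge g$ and $\beta\ge 2$, every deterministic algorithm has an execution with average latency at least $3\lfloor n/g\rfloor/\rho$.
The algorithm may use collision detection, a global clock, control messages of any length, and the parameters of the adversary.
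The condition $\beta\ge2$ is necessary: when $\beta=1$ and there is no jamming, each packet can be sent right after it arrives.

Theorems~\ref{thm:heavy-latency} and~\ref{thm:heavy-queues} give the dependence on the slack near saturation.
For $\beta\ge2$ and $n\ge5$, they prove Conjectures~1, 2 and~4 of~\cite{ACKR}.
Combined with Theorem~\ref{thm:main}, they show that the round-robin algorithms \textsc{OF-RRW} and \textsc{OFC-RRW} of~\cite{ACKR} have optimal latency up to a constant factor, when $\beta\ge2$, the load is bounded away from zero, and $n$ is large.
In that range and without jamming, neither collision detection nor control bits improve the order of latency.

\begin{table}[t]
\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|p{3cm}|p{2.3cm}|p{3.1cm}|p{4.2cm}|l|}
\hline
Algorithms & Metric & Range & Bound & Proved\\
\hline\hline
deterministic & queues, average latency & $\rho$, $\lambda$, $\beta\ge2$ fixed & $\Theta(n)$ & Thm~\ref{thm:main}\\
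\hline
deterministic & latency & $\sigma\ge\sigma_0$, $\beta\ge2$ & $\Theta\bigl(\frac{n}{\varepsilon}+\frac{\beta}{1-\lambda}\bigr)$ & Cor~\ref{cor:optimal}\\
\hline
non-adaptive & queues & no jamming, $\rho\ge\sigma_0$, $\beta\ge2$ & $\Theta\bigl(\frac{\rho n}{1-\rho}+\beta\bigr)$ & Cor~\ref{cor:optimal}\\
\hline
non-adaptive, no collision detection & latency & no jamming, $\rho\le\frac12$, $\beta=2$ & between $\lfloor n2^{-7/\rho}\rfloor$ and $\cO(n2^{-c/\rho}+\log n)$ & Thm~\ref{thm:plain}\\
\hline
randomized, with collision detection & expected latency & no jamming, $\rho\le\frac1{20}$, $\beta=2$ & at most $46$ & Thm~\ref{thm:random}\\
\hline
\end{tabular}
\caption{\label{tab:results}
Best achievable performance.
In the first three rows $n$ is sufficiently large, the upper bounds are from~\cite{ACKR}, and the constants depend on the fixed parameters or on an arbitrary fixed $\sigma_0>0$.
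The constant $c>0$ is absolute.}
\end{center}
\end{table}

The proof of Theorem~\ref{thm:main} hides each pair of packets in its own group of $g$ stations.
The adversary announces collisions without deciding which stations caused them.
It must later be able to account for all these collisions with only two packets per group.
We use an auxiliary random set to choose the feedback, and a matching between collisions and groups to keep the feedback realizable.
The resulting group size does not depend on the number of groups, which makes the bound linear.

\paragraph{Previous work on lower bounds.}

Chlebus et al.~\cite{CKR12} initiated the study of deterministic broadcasting with adversarial queues.
They showed that latency $\cO(\text{burstiness}/\text{rate})$ is impossible at rates $\omega(1/\log n)$.
For rate exactly~$1$, the same authors~\cite{CKR09} showed that queues of size $\Omega(n^2)$ and control bits are needed, and that latency cannot be bounded.
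Their technique of forcing void rounds by comparing indistinguishable executions is the starting point of Section~\ref{sec:saturation}.

Anantharamu and Chlebus~\cite{AC15} considered an unbounded supply of anonymous stations, at most one of which is activated per round.
They obtained bounded latency at small constant rates and ruled it out above rate~$3/4$; see also Aldawsari et al.~\cite{ACK}.
Garncarek et al.~\cite{GJK} showed that memoryless local schedulers are stable only at rates $\cO(1/\log n)$.
We know of no earlier lower bound linear in~$n$ for unrestricted algorithms at small constant rates.

\paragraph{Related work.}

In static conflict resolution, $k$ out of $n$ stations start together and each must be heard.
The tree algorithm of Capetanakis~\cite{Cap} and the schedules of Koml\'os and Greenberg~\cite{KG} take $\cO(k+k\log(n/k))$ rounds.
Without collision detection, the bound on selective families by Clementi et al.~\cite{CMS} matches this.
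With collision detection, Greenberg and Winograd~\cite{GW} proved the lower bound $\Omega(k\log n/\log k)$.

The last of these is the closest precedent for our work.
It gives only $\Omega(k)$ when $k$ is proportional to~$n$, which is the case we need.
An adversary in its style yields latency $n^{\Omega(\sigma)}$, as we show in Theorem~\ref{thm:vanishing}.
Static bounds also do not transfer directly to our setting, since a static adversary may choose all $k$ stations freely and activate them together.

Randomized contention resolution with adversarial arrivals was studied by Bender et al.~\cite{BFHKL} and is surveyed in~\cite{survey}.
Recent work includes the latency bounds of Cai et al.~\cite{Cai} and the instability theorem for backoff protocols by Goldberg and Lapinskas~\cite{GL}.

\paragraph{Organization of the paper.}

Section~\ref{sec:preliminaries} fixes the model.
Section~\ref{sec:game} reduces the lower bound to a combinatorial game, and Section~\ref{sec:main} gives a strategy for this game and the main theorem.
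Section~\ref{sec:saturation} treats channels near saturation.
Section~\ref{sec:small} treats vanishing rates and randomization.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

We use the model of~\cite{ACKR}.

\paragraph{Channels.}

There are $n$ stations with distinct names, and rounds are numbered $0,1,2,\ldots$.
A round is either \emph{jammed} or \emph{clear}.
In a round, each station first transmits a message or pauses.
Then all stations receive the same feedback, and finally new packets may be injected.

If the round is clear and exactly one station transmits, then its message is \emph{heard} and is the feedback.
If the round is clear and nobody transmits, then the feedback is \emph{silence}.
Otherwise it is \emph{collision}.
On a channel \emph{without collision detection}, silence and collision look the same.
We assume collision detection unless stated otherwise.

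\paragraph{Algorithms.}

A message contains the sender's name, at most one packet from the sender's queue, and any number of control bits.
Queues are initially empty, and a packet leaves its queue when it is heard.
The contents of packets are invisible to algorithms.

In a \emph{deterministic algorithm}, the action of a station is a function of its name, the feedback in all earlier rounds, and the numbers of packets injected into this station in each earlier round.
The function may depend arbitrarily on $n$ and on the parameters of the adversary.
Such an algorithm is \emph{non-adaptive} if every message contains a packet and no control bits.

\paragraph{Adversaries.}

An adversary of \emph{type} $(\rho,\lambda,\beta)$ injects at most $\rho t+\beta$ packets and jams at most $\lambda t+\beta$ rounds in any $t$ consecutive rounds.
We assume $\rho>0$, $\lambda\ge0$ and $\rho+\lambda<1$, and $\beta$ is a positive integer.
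An adversary of type $(\rho,\beta)$ never jams.
Our constructions jam no round when $\lambda=0$, so they cover this case too.

In Sections~\ref{sec:game}--\ref{sec:saturation}, the clear rounds are $\lfloor j/(1-\lambda)\rfloor$ for $j=0,1,\ldots$, and all other rounds are jammed.
The rounds $\lfloor 2i/\rho\rfloor$ for $i=0,1,\ldots$ are called \emph{slots}.
Any $t$ consecutive rounds contain $(1-\lambda)t$ clear rounds and $\rho t/2$ slots, each number rounded up or down.
So an adversary that jams in this way, and injects at most two packets per slot and none elsewhere, is of type $(\rho,\lambda,2)$.
Consecutive slots are at most $\lceil 2/\rho\rceil\le 3/\rho$ rounds apart.

\paragraph{Performance.}

The \emph{latency of a packet} is the number of rounds from its injection through the round in which it is heard, and is infinite if it is never heard.
The \emph{latency} of an algorithm is the supremum of this quantity over all packets and all executions against the given adversary.
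Its \emph{queue size} is the supremum of the total number of packets queued at one time.
The \emph{average latency} of an execution is the limit inferior, as $t\to\infty$, of the mean latency of the packets injected in the first $t$ rounds.

\paragraph{Tools.}

We use Harris' inequality~\cite{Harris}: if the elements of a finite set are sampled independently, then an increasing event and a decreasing event are non-positively correlated.
We also use Hall's theorem~\cite{Hall} in the following form.
If every set of $j$ left vertices of a finite bipartite graph has at least $2j$ neighbors, then the left vertices can be given pairwise disjoint pairs of neighbors.

\section{A Game of Hidden Pairs}
\label{sec:game}

The \emph{$(k,g)$-game} is played by a \emph{seeker} and a \emph{hider}.
A position consists of disjoint groups of $g$ elements, each group either \emph{open} or \emph{closed}.
An open group $G$ has a set $C_G\subseteq G$ of \emph{candidates}.
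Initially there are no groups.
The seeker has two kinds of moves.
\begin{description}
\item[\rm\emph{Opening}:]
If fewer than $k$ groups are open, the seeker may open a group of $g$ new elements, all of them candidates.
\item[\rm\emph{Query}:]
The seeker names a set $R$ of candidates, and the hider answers \textsc{none} or \textsc{many}.
The hider then discards some candidates, including all of $R$ if the answer was \textsc{none}.
Finally the hider closes some groups, naming two of the remaining candidates in each.
The elements of a closed group cease to be candidates.
\end{description}

An \emph{assignment} chooses two elements in every group created so far.
It is \emph{consistent} if it chooses the named pair in each closed group, two candidates in each open group, no element of any query answered \textsc{none}, and at least two elements of every query answered \textsc{many}.
A consistent assignment restricts to a consistent assignment for each earlier position.

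A strategy of the hider has \emph{leakage}~$\gamma$ if, against every seeker, a consistent assignment exists after every move and at most $\gamma T$ groups are closed during the first $T$ queries, for every~$T$.

\begin{lemma}
\label{lem:reduction}
Let $k\ge1$ and $kg\le n$, and suppose that the hider has a strategy of leakage $\sigma/18$ in the $(k,g)$-game.
Then every deterministic algorithm has an execution against the adversary of type $(\rho,\lambda,2)$ with the following properties.
For every $t$, at least $t/2-3(k+2)/\rho$ of the first $t$ rounds end with at least $2k$ stations holding packets.
The average latency is at least $3k/\rho$.
\end{lemma}

\begin{proof}
We play the seeker and build a sequence of feedback values, one per round.
After the feedback of each slot, if fewer than $k$ groups are open, we open a group.
Its elements stand for $g$ stations that are not currently candidates, and these exist because $kg\le n$.
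An assignment describes an injection pattern: the two stations chosen in a group receive one packet each in the slot in which that group is opened.
We maintain that all consistent assignments produce the feedback built so far.

Consider the next round.
Call a station \emph{fixed} if it is not currently a candidate.
A fixed station has the same history under all consistent assignments, so its action is determined.
The action of a candidate depends only on whether it is chosen in its open group.

If the round is jammed, the feedback is collision.
Suppose that it is clear.
While fewer than two fixed stations transmit and some candidate $x$ would transmit if it were not chosen, we query~$\{x\}$.
Consistency forces the answer \textsc{none}, so $x$ becomes a fixed station that transmits.
There are at most two such queries.

If two fixed stations now transmit, the feedback is collision.
Otherwise no candidate transmits unless it is chosen, and we query the set of candidates that would transmit if chosen.
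After the answer \textsc{many}, the feedback is collision.
After the answer \textsc{none}, only the stations that were fixed before this query can transmit, so the feedback is silence or a determined message.
This maintains the invariant with at most three queries per clear round.
Only fixed stations are ever heard.

The consistent assignments at the ends of successive rounds form an infinite, finitely branching tree under restriction.
By K\"onig's lemma the tree has an infinite branch.
The branch gives a single injection pattern, with at most two packets per slot, that produces the entire feedback sequence.
In this execution, the two stations chosen in a group hold their packets for as long as the group is open.

Let $U_t$ be the number of groups opened in the first $t$ rounds.
All but at most $k$ of them are closed by then, so
\[
U_t\le k+\frac{\sigma}{18}\cdot 3\bigl((1-\lambda)t+1\bigr)\le k+1+\frac{\rho t}{6}\ .
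\]
If a round ends with fewer than $k$ open groups, then a group is opened in the first later slot.
The number of such rounds among the first $t$ is therefore at most
\[
\frac3\rho\,(U_t+1)\le \frac t2+\frac{3(k+2)}{\rho}\ .
\]
This proves the first property.
It follows that the packets injected in the first $t$ rounds have total latency at least $kt-6k(k+2)/\rho$.
Their number is $2U_t\le \rho t/3+2k+2$.
Letting $t\to\infty$ gives the second property.
\end{proof}

\section{Linear Latency at Every Fixed Rate}
\label{sec:main}

We now obtain arbitrarily small leakage with a group size that does not depend on~$k$.

A query that contains half the candidates of some group is easy to handle: the hider answers \textsc{many} and confines the pair of that group to the query.
The difficult queries take a few elements from each of very many groups.
Answering \textsc{none} to all of them shrinks the groups too quickly.
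Answering \textsc{many} and revealing two witnesses closes a group with every query.

The hider therefore records such an answer as a \emph{promise}, to be fulfilled later.
Subsequent queries erode promises, and different promises compete for the same groups.
We control both effects through the probability that a sparse random set meets all the promises.
Losing at most half of this probability per answer is the usual counting argument of group testing.
Regaining it at elements that have become unusually likely resembles density restoration in communication complexity~\cite{GPW}.

\subsection{Promises and clean positions}

Fix an integer $a\ge3$, and let
\begin{equation}
\label{eqn:parameters}
K=2^{a^2+1},\qquad \theta=\frac1{4aK},\qquad g=\bigl\lceil 4e^{a/\theta}\bigr\rceil\ .
\end{equation}
The hider keeps a list of promises.
A promise is a set of candidates together with a \emph{demand}, which is $1$ or~$2$.
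The same set may occur more than once.
The following invariant is maintained.
\begin{quote}
(I) Choose two candidates in every open group so that each promise contains at least as many chosen elements as its demand.
Any such choice, together with the named pairs, is a consistent assignment.
\end{quote}

The \emph{mass} of a candidate $x\in C_G$ is $\mu(x)=1/|C_G|$.
The mass of a set is the sum of the masses of its elements, so each $C_G$ has mass~$1$.
Let $X$ be the random set that contains each candidate $x$ independently with probability~$\theta\mu(x)$.
Let $\cE$ be the event that $X$ meets every promise, regardless of its demand, and put
\[
Z=\Pr[\cE],\qquad p(x)=\Pr[x\in X\mid\cE]\ .
\]
These notions always refer to the current candidates and promises.
The set $X$ is only a device for choosing moves, and it is not the hidden assignment.

A candidate is \emph{hot} if $p(x)>K\theta\mu(x)=\mu(x)/(4a)$.
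If there is no hot candidate, then every set $S$ of candidates satisfies
\begin{equation}
\label{eqn:cold}
\Pr[X\cap S\ne\emptyset\mid\cE]\le\frac{\mu(S)}{4a}\ .
\end{equation}
A position is \emph{clean} if (I) holds, $Z>0$, and
\begin{enumerate}
\item[(C1)] every open group has at least four candidates,
\item[(C2)] every candidate lies in fewer than $a$ promises,
\item[(C3)] no candidate is hot.
\end{enumerate}
The initial position is clean, with $Z=1$.
An opening keeps a position clean and leaves $Z$ unchanged, since the new candidates lie in no promise.

\subsection{Answering a query}

In a clean position, the hider answers a query $R$ by the first rule that applies.
\begin{enumerate}
\item[(A1)] If $|R\cap C_G|\ge|C_G|/2$ for some open group, pick one such $G$, answer \textsc{many}, and discard $C_G\setminus R$.
\item[(A2)] If $\Pr[X\cap R\ne\emptyset\mid\cE]\ge1/2$, answer \textsc{many} and add the promise $R$ with demand~$2$.
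\item[(A3)] Otherwise answer \textsc{none} and discard $R$.
\end{enumerate}
Discarded elements are removed from all promises, and masses are recomputed.
The \emph{shrinkage} of an answer is $\sum_G\ln(|C_G|/|C'_G|)$, where $C'_G$ is the new set of candidates of~$G$.

\begin{lemma}
\label{lem:answer}
An answer given in a clean position preserves {\rm(I)}, decreases $Z$ by a factor of at most~$2$, and has shrinkage at most~$1/\theta$.
After the answer, every open group has at least two candidates, every candidate lies in at most $a$ promises, and every promise has mass at least~$2a$.
\end{lemma}

\begin{proof}
A choice that meets the demands after the answer also meets those before it.
It respects the new answer as well: under (A1) the pair of $G$ lies in~$R$, under (A2) the new promise requires two elements of~$R$, and under (A3) no element of $R$ is available.
This gives~(I).
Each group keeps at least half of its candidates, and at most one promise is added.
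With (C1) and (C2), this gives the claims about the sizes of groups and about membership in promises.

Let $D$ be the discarded set, which is empty under (A2).
In the rest of this proof, $X$, $\cE$, $Z$ and $\mu$ refer to the position before the answer.
We have
\begin{equation}
\label{eqn:avoid}
\Pr[X\cap D=\emptyset\mid\cE]\ge\frac12\ .
\end{equation}
Under (A1) this follows from~\eqref{eqn:cold} and $\mu(D)\le1$, and under (A3) it holds because (A2) does not apply.

If $\cE$ holds and $X\cap D=\emptyset$, then $X$ meets $P\setminus D$ for every old promise~$P$.
By \eqref{eqn:cold} and~\eqref{eqn:avoid}, we obtain $\mu(P\setminus D)\ge2a$.
Under (A2), inequality~\eqref{eqn:cold} also gives $\mu(R)\ge2a$.
Recomputing masses can only increase them.

Under (A1) and (A3), the same observation shows that $X$ meets all the sets $P\setminus D$ with probability at least~$Z/2$.
Raising the sampling probabilities of the remaining candidates cannot decrease this probability.
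Under (A2), the new value of $Z$ is $Z\cdot\Pr[X\cap R\ne\emptyset\mid\cE]\ge Z/2$.

The shrinkage is at most $\ln2$ under (A1) and is zero under (A2).
Under (A3), we apply Harris' inequality to the increasing event~$\cE$:
\[
\frac12\le\Pr[X\cap R=\emptyset\mid\cE]\le\Pr[X\cap R=\emptyset]\le e^{-\theta\mu(R)}\ .
\]
Hence $\mu(R)\le(\ln2)/\theta$.
Since (A1) does not apply, $\mu(R\cap C_G)<1/2$ for every~$G$.
Using $-\ln(1-u)\le(2\ln2)u$ for $0\le u\le1/2$, we bound the shrinkage by $(2\ln 2)\mu(R)\le 2(\ln2)^2/\theta<1/\theta$.
\end{proof}

The next lemma is what lets the hider manage with two elements per group.

\begin{lemma}
\label{lem:matching}
After an answer given in a clean position, each promise $P$ can be allotted two open groups, each containing an element of~$P$, so that no group is allotted twice.
\end{lemma}

\begin{proof}
Take any $j$ promises, and let $N$ be the number of groups that they meet.
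By Lemma~\ref{lem:answer}, their masses add up to at least~$2aj$.
Each candidate is counted at most $a$ times in this sum, so the sum is at most~$aN$.
Thus $N\ge2j$, and Hall's theorem applies.
\end{proof}

\subsection{Closing groups}

After each answer, the hider performs a \emph{cleanup}.
It begins by fixing an allotment as in Lemma~\ref{lem:matching}.
In each group allotted to a promise~$P$, it also fixes an element of~$P$, called the \emph{witness} of that group.
The allotment and the witnesses do not change during this cleanup.

A \emph{block} is either a promise with its two allotted groups, or a single open group that is not allotted.
Blocks are disjoint.
To \emph{retire} a block means to mark its groups and to delete its promise, if it has one that is still on the list.

Marked groups will be closed at the end of the cleanup.
They are collected in \emph{batches}.
Their candidates keep their masses and still count in the definitions of $X$, $Z$ and hotness until their batch is \emph{erased}.
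Erasing a batch removes its candidates from the sample space and from all promises.
The cleanup has four steps.

\begin{enumerate}
\item
While some unmarked group has fewer than four candidates, retire its block.
The groups of this block form a batch.

\item
While some candidate $x$ of an unmarked group $G$ lies in $a$ promises, do the following.
Declare $x$ the \emph{pivot} of~$G$.
Lower the demand of each of these $a$ promises by one, and delete those whose demand becomes zero.
Retire the block of~$G$, whose groups form a batch.

\item
Repeat the first applicable operation below, until neither applies.
\begin{enumerate}
\item If some candidate $x$ is hot, in a marked group or not, retire the blocks of all the promises on the list that contain~$x$.
The groups of these blocks form one batch.
\item If some batch has not been erased, erase one such batch.
\end{enumerate}

\item
Close every marked group.
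Name a pair of the candidates it had at the start of the cleanup that includes its witness, if it has one, and its pivot, if it has one.
\end{enumerate}

Step~4 is possible because such a group had at least two candidates, at most one witness, and at most one pivot.
A batch from Step~1 or~2 has at most two groups.
A batch from Step~3(a) has at most $2a$ groups, by Lemma~\ref{lem:answer}.

\begin{lemma}
\label{lem:cleanup}
Steps~1 and~2 do not decrease~$Z$.
Each operation 3(a) multiplies $Z$ by at least~$K$, and each operation 3(b) multiplies it by at least~$1/2$.
The cleanup terminates in a clean position that has a consistent assignment.
\end{lemma}

\begin{proof}
Steps~1 and~2 affect $\cE$ only by deleting promises.

Operation 3(a) deletes exactly the promises that contain~$x$.
The probability of meeting all the other promises is
\[
\Pr[\cE\mid x\in X]=Z\cdot\frac{p(x)}{\theta\mu(x)}>KZ\ .
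\]
In particular, at least one promise is deleted.

Operation 3(b) is performed only when no candidate is hot.
A batch has mass at most~$2a$, so by~\eqref{eqn:cold} the set $X$ avoids it with probability at least $1/2$ given~$\cE$.
In that case $X$ meets every promise outside the batch.
Hence the new value of $Z$ is at least half the old one, and $Z$ stays positive throughout.

Each iteration of Step~1, Step~2 or operation 3(a) marks a new group, and each batch is erased once.
So the cleanup terminates, with all batches erased.
Conditions (C1) and (C2) hold for unmarked groups after Steps~1 and~2, and Step~3 preserves them.
Condition (C3) holds when Step~3 ends.

To verify (I), take a choice in the remaining open groups that meets the remaining demands, and add the newly named pairs.
Consider a promise $P$ as it stood at the start of the cleanup.
If its block was retired, then $P$ contains two chosen witnesses.
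Otherwise $P$ contains a different chosen pivot for each unit by which its demand was lowered.
These pivots lie in closed groups, and the rest of the demand is met in open groups.
All the demands from the start of the cleanup are thus met, so the assignment is consistent by Lemma~\ref{lem:answer}.

Finally, the block of a promise that remains on the list was not retired.
Its two groups are still open and contain their witnesses.
Choosing all these witnesses, and completing the pairs arbitrarily, meets every demand.
By (I), this yields a consistent assignment.
\end{proof}

\begin{lemma}
\label{lem:leakage}
For $a\ge3$, for $g$ as in~\eqref{eqn:parameters}, and for every~$k$, the strategy above has leakage $10/a$ in the $(k,g)$-game.
\end{lemma}

\begin{proof}
By induction and Lemma~\ref{lem:cleanup}, every move ends in a clean position with a consistent assignment.
Consider the play through the first $T$ queries and their cleanups.
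Let $N_1$, $N_2$ and $N_3$ be the total numbers of iterations of Step~1, Step~2 and operation 3(a), respectively.

A group that triggers Step~1 has contributed at least $\ln(g/4)\ge a/\theta$ to the total shrinkage, and it triggers this step only once.
The total shrinkage is at most $T/\theta$, so $N_1\le T/a$.

The demands ever created add up to at most~$2T$, and each iteration of Step~2 lowers $a$ demands.
So $N_2\le2T/a$.

The probability $Z$ starts at~$1$ and never exceeds~$1$.
It loses a factor of at most $2$ at each of the $T$ answers and each of the $N_1+N_2+N_3$ erasures.
It gains a factor of at least $K=2^{a^2+1}$ at each operation 3(a).
Therefore
\[
(a^2+1)N_3\le T+N_1+N_2+N_3\le 2T+N_3\ ,
\]
which gives $N_3\le2T/a^2$.
The number of closed groups is at most $2N_1+2N_2+2aN_3\le10T/a$.
\end{proof}

We can now state the main theorem.
For a load~$\sigma$, let $g(\sigma)$ be the value of $g$ in~\eqref{eqn:parameters} for $a=\lceil180/\sigma\rceil$.
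This function is non-increasing, and $g(\sigma)=2^{2^{\cO(1/\sigma^2)}}$.

\begin{theorem}
\label{thm:main}
Let $\rho>0$, $\lambda\ge0$, $\rho+\lambda<1$ and $\beta\ge2$.
Let $g=g(\sigma)$ for $\sigma=\frac{\rho}{1-\lambda}$, and let $n\ge g$.
Every deterministic algorithm for $n$ stations has an execution against the adversary of type $(\rho,\lambda,\beta)$ in which the average latency is at least
\[
\frac3\rho\,\Bigl\lfloor\frac ng\Bigr\rfloor\ ,
\]
and the rounds that end with at least $2\lfloor n/g\rfloor$ stations holding packets have lower density at least~$1/2$.
If $\lambda=0$ then no round of this execution is jammed.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:leakage} gives leakage $10/a\le\sigma/18$.
Apply Lemma~\ref{lem:reduction} with $k=\lfloor n/g\rfloor$.
\end{proof}

For fixed $\rho$, $\lambda$ and $\beta\ge 2$, the dependence on $n$ is tight, because \textsc{OFC-RRW} has queue size and latency $\cO(n)$~\cite{ACKR}.
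The theorem also covers a randomized algorithm whose coins are replaced by a pseudorandom generator with fixed seeds.

\section{Channels Near Saturation}
\label{sec:saturation}

When the slack $\varepsilon$ is small, the adversary cannot afford to skip slots.
On the other hand, it only needs to force one lost round for every two groups, and groups of four stations suffice for this.

We use disjoint sets of four stations, called \emph{quartets}.
In an \emph{open} quartet, two of the stations are \emph{fed}, but we have not yet decided which two.
Each slot assigned to an open quartet injects one packet into each fed station.
To \emph{close} the quartet means to make this decision.
A closed quartet may be opened again, with a new undecided pair.

A \emph{scenario} selects one of the six pairs in each open quartet.
We maintain that all scenarios produce the same feedback so far.
A clear round is \emph{wasted} if no packet is heard in it.

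\begin{lemma}
\label{lem:quartets}
Suppose that all scenarios produce the same feedback before some clear round.
Then one of the following holds in this round.
\begin{enumerate}
\item[(a)] At most two quartets can be closed so that the round is wasted, with the same feedback in all remaining scenarios.
\item[(b)] There is a station that, in every scenario, is the only transmitter and sends a packet.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{source} is an open quartet, or a station outside the open quartets, from which a transmission comes in some scenario.
If there are at least two sources, closing at most two quartets forces a collision.
If there is none, the round is silent.
If the only source is a station, its message is determined, and (a) or (b) holds.

Suppose that the only source is a quartet.
If one of its six pairs wastes the round, then (a) holds.
Otherwise each pair leads to exactly one transmitter, which sends a packet.
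Let $f_v(1)$ and $f_v(0)$ indicate whether station $v$ transmits when it is fed and when it is not.
Put $\delta_v=f_v(1)-f_v(0)$.
Then $\sum_wf_w(0)+\delta_u+\delta_v=1$ for all distinct $u,v$ in the quartet, so the four numbers $\delta_v$ are equal.
If they equal~$1$ then both fed stations transmit, and if they equal $-1$ then both other stations do.
Hence they equal~$0$, and (b) holds.
\end{proof}

In the next two proofs, $\cO(1)$ denotes a quantity bounded independently of the number $t$ of rounds.

\begin{theorem}
\label{thm:heavy-latency}
If $n\ge5$, $\beta\ge2$ and $0<\varepsilon\le\rho/16$, then every deterministic algorithm has latency at least $\frac{n}{32\varepsilon}$ against the adversary of type $(\rho,\lambda,\beta)$.
\end{theorem}

\begin{proof}
Suppose that the latency is a finite number~$L$.
Form $m=\lfloor(n-1)/4\rfloor\ge n/8$ quartets, numbered from~$0$, and keep one spare station.
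Let $M=\max(m,\lceil\rho L/2\rceil)$.
If $j=i\bmod M$ is smaller than~$m$, then the $i$th slot opens quartet~$j$ and is assigned to it.
Every other slot injects two packets into the spare station.

We claim that a quartet is closed and has empty queues whenever its slot comes.
Assume this for the slots so far.
A station of an open quartet has no packet in the scenarios in which it is not fed, so it cannot be the station in case~(b) of Lemma~\ref{lem:quartets}.
The feedback in case~(b) is therefore determined, and in case~(a) we close quartets as the lemma prescribes.
No packet of an open quartet is ever heard.
Consecutive slots of a quartet are at least $\lfloor2M/\rho\rfloor\ge L$ rounds apart, so both its packets must be heard before its next slot.
This proves the claim.

In the first $t$ rounds, quartets are closed at least $\frac{m\rho t}{2M}-\cO(1)$ times, so at least $\frac{m\rho t}{4M}-\cO(1)$ clear rounds are wasted.
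At least $\rho t-\cO(1)$ packets are heard, and there are at most $(1-\lambda)t+1$ clear rounds.
Letting $t\to\infty$, we obtain
\[
M\ge\frac{m\rho}{4\varepsilon}\ge4m\ .
\]
Thus $M=\lceil\rho L/2\rceil\ge4$, which implies $\rho L\ge M$.
We conclude that $L\ge\frac{m}{4\varepsilon}\ge\frac{n}{32\varepsilon}$.
\end{proof}

Without control bits, a station that is heard in case~(b) cannot report whether it is being fed.
This gives a bound on queues.

\begin{theorem}
\label{thm:heavy-queues}
If $n\ge4$, $\beta\ge2$ and $0<\varepsilon\le\rho/16$, then every non-adaptive algorithm has queue size at least $\frac{\rho n}{256\varepsilon}$ against the adversary of type $(\rho,\lambda,\beta)$.
\end{theorem}

\begin{proof}
Suppose that the queue size is finite.
Form $m=\lfloor n/4\rfloor\ge n/8$ open quartets and assign the slots to them cyclically.
In case~(a) of Lemma~\ref{lem:quartets}, close quartets as prescribed and open them again at once.
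In case~(b), the message consists of a packet and the sender's name, so the feedback is the same in all scenarios.

While a quartet stays open, each of its stations is heard equally often in all scenarios, including those in which it is not fed.
So it sends no more packets than it held when the quartet was last opened.
A fed station therefore holds at least as many packets as it has received since then.

Since queues are bounded, at most $\varepsilon t+\cO(1)$ of the first $t$ rounds are wasted, and there are at most $2\varepsilon t+\cO(1)$ closings.
Let $J=\lfloor\frac{\rho}{16\varepsilon}\rfloor\ge\frac{\rho}{32\varepsilon}$, and divide time into intervals with $mJ$ slots each.
In the long run, there are at most $2\varepsilon\cdot2mJ/\rho\le m/4$ closings per interval on average.
So in some interval at least $m/2$ quartets stay open throughout.
Each of them holds at least $2J$ packets at its end, for a total of at least $mJ\ge\frac{\rho n}{256\varepsilon}$.
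\end{proof}

One more bound is immediate.
If $\beta$ packets are injected in round~$0$, then the last of them is heard no earlier than round $\lfloor\beta/(1-\lambda)\rfloor$.
So every algorithm has latency at least
\begin{equation}
\label{eqn:burst}
\frac{\beta}{1-\lambda}\ .
\end{equation}

We compare these bounds with Theorems~1 and~8 of~\cite{ACKR}.
Without jamming, the non-adaptive algorithm \textsc{OF-RRW} has latency $\cO(\frac{n}{1-\rho}+\beta)$ and queue size $\cO(\frac{\rho n}{1-\rho}+\beta)$.
With jamming, algorithm \textsc{OFC-RRW} has latency $\cO(\frac n\varepsilon+\frac\beta{1-\lambda})$.
The constants are absolute, and neither algorithm uses collision detection.

\begin{corollary}
\label{cor:optimal}
Fix $\sigma_0\in(0,1)$, and let $\sigma_0\le\frac\rho{1-\lambda}<1$, $\beta\ge2$ and $n\ge g(\sigma_0)$.
The smallest latency of a deterministic algorithm against the adversary of type $(\rho,\lambda,\beta)$ is
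\[
\Theta\Bigl(\frac{n}{1-\rho-\lambda}+\frac{\beta}{1-\lambda}\Bigr)\ .
\]
Without jamming, the smallest queue size of a non-adaptive algorithm is $\Theta\bigl(\frac{\rho n}{1-\rho}+\beta\bigr)$.
The constants depend only on~$\sigma_0$.
\end{corollary}

\begin{proof}
The upper bounds were just quoted.
The terms with $\beta$ are forced by a single burst, as in~\eqref{eqn:burst}.
If $\varepsilon\le\rho/16$, the terms with $n$ come from Theorems~\ref{thm:heavy-latency} and~\ref{thm:heavy-queues}.
Otherwise $\rho<16\varepsilon$, and we use Theorem~\ref{thm:main}.
With $g=g(\sigma_0)$, it gives latency at least $\frac{n}{g\rho}\ge\frac{n}{16g\varepsilon}$ and queue size at least $\frac ng\ge\frac{\rho n}{16g\varepsilon}$.
\end{proof}

Conjectures~1, 2 and~4 of~\cite{ACKR} concern a fixed, sufficiently large~$n$.
They assert that the queues of non-adaptive algorithms diverge as $\rho\to1$, and that the latency of all algorithms diverges as $\rho\to1$ or as $\rho+\lambda\to1$.
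All three hold for $n\ge5$ and $\beta\ge2$.
The first two follow directly from Theorems~\ref{thm:heavy-queues} and~\ref{thm:heavy-latency}.
For the last, latency is always at least $\frac1{17\varepsilon}$.
Indeed, Theorem~\ref{thm:heavy-latency} gives this when $\varepsilon\le\rho/16$, and otherwise $1-\lambda<17\varepsilon$ and \eqref{eqn:burst} applies.

\section{Vanishing Rates and Randomization}
\label{sec:small}

There are two ways to escape Theorem~\ref{thm:main} at burstiness~$2$: let the rate tend to zero with~$n$, or use random bits.
The results of this section adapt known techniques, and we include them for comparison with the main theorem.

\subsection{Rates that depend on the number of stations}

A hider that makes no promises, in the style of Greenberg and Winograd~\cite{GW}, gives a weaker bound that remains useful at much smaller rates.

\begin{theorem}
\label{thm:vanishing}
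If $\beta\ge2$, $\sigma=\frac{\rho}{1-\lambda}<1$ and $n^{\sigma/21}\ge4$, then every deterministic algorithm has an execution with average latency at least $n^{\sigma/21}/\rho$ against the adversary of type $(\rho,\lambda,\beta)$.
\end{theorem}

\begin{proof}
Let $a=\lceil18/\sigma\rceil$, $k=\lfloor n^{\sigma/21}/2\rfloor\ge2$ and $g=4k(2k)^a$.
Then $kg=(2k)^{a+2}\le n$.
In the $(k,g)$-game, the hider closes a group as soon as it has fewer than $4k$ candidates, naming any two of them.

If a query contains at least a fraction $\frac1{2k}$ of the candidates of some group, the hider answers \textsc{many} and discards the other candidates of one such group.
Otherwise it answers \textsc{none}.
Every group keeps at least two candidates, and every choice of pairs of candidates is consistent.

The shrinkage of an answer is at most $\ln(2k)$ in the first case, and at most $-k\ln(1-\frac1{2k})\le1\le\ln(2k)$ in the second.
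A closed group has contributed at least $a\ln(2k)$ to the total shrinkage.
So the leakage is $1/a\le\sigma/18$.
Lemma~\ref{lem:reduction} gives average latency at least $3k/\rho\ge n^{\sigma/21}/\rho$.
\end{proof}

For $\beta\ge2$, latency polylogarithmic in $n$ therefore requires $\rho=\cO(\log\log n/\log n)$.
This is within a factor $\cO(\log\log n)$ of the rate at which the search algorithms of~\cite{ACKR} achieve such latency, for constant $\beta$ and no jamming.

For the weakest class of algorithms, the dependence on $\rho$ can be determined up to a constant in the exponent.
We use the theorem of Koml\'os and Greenberg~\cite{KG}.
There is a constant $C$ such that, for all $2\le k\le n$, some sequence $S_1,S_2,\ldots$ of at most $Ck\log_2(2n/k)$ sets of stations has the following property.
If at most $k$ stations are active, and in step~$j$ the active members of $S_j$ that have not yet been heard transmit, then every active station is heard.

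\begin{theorem}
\label{thm:plain}
Consider non-adaptive algorithms for $n\ge4$ stations on a channel without collision detection, against the adversary of type $(\rho,2)$ with $\rho\le1/2$.
Every such algorithm has latency at least $\lfloor n2^{-7/\rho}\rfloor$.
Some such algorithm, depending on $n$ and~$\rho$, has latency $\cO(n2^{-c/\rho}+\log n)$, where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
For the lower bound, let $d=\lceil2/\rho\rceil$, $g=2^{2d+1}\le2^{7/\rho}$ and $k=\lfloor n/g\rfloor$.
We may assume $k\ge1$.
Form $k$ disjoint groups of $g$ stations, numbered from~$0$.
For a station $x$ in group~$i$, let $w_x\in\mathbb F_2^{2kd}$ record its transmissions in the first $2kd$ rounds, assuming that it receives one packet in round $id$ and that nothing is heard.

There are $g^k>2^{2kd}$ ways to pick one station per group, so two of them give the same sum of vectors.
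Their symmetric difference is nonempty and has zero or two stations in each group.
Inject one packet into each of these stations, in the round of its group.
By induction, the number of transmitters is even in each of the first $2kd$ rounds, so nothing is heard.
Some packet then waits more than $kd$ rounds.

For the upper bound, let $B=C+1$ and $k=\max(4,\lceil2n\cdot2^{-1/(2B\rho)}\rceil)$.
If $k>n$ then $\rho>\frac1{2B}$, and \textsc{OF-RRW} suffices.
Otherwise we use the old-go-first approach of~\cite{ACKR}.
A phase runs the sequence of Koml\'os and Greenberg once, and serves the packets injected in the previous phase.
When a station is heard, the sequence is suspended while that station sends its other old packets.
It resumes after the first round in which nothing is heard.

A phase with at most $k$ old packets delivers them all within $Bk\log_2(2n/k)\le\frac{k}{2\rho}$ rounds.
At most $k/2+2\le k$ packets arrive during it, so the same holds for the next phase.
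The latency is at most $2Bk\log_2(2n/k)$.
This is $\cO(\log n)$ if $k=4$.
Otherwise it is at most $k/\rho=\cO(n2^{-c/\rho})$, for $c=\frac1{4B}$.
\end{proof}

\subsection{A randomized algorithm}

The following is a simple instance of the classical method of resolving conflicts in order of arrival time; see Gallager~\cite{Gallager}.

\begin{theorem}
\label{thm:random}
On a channel with collision detection and without jamming, there is an algorithm with private random bits and no control bits that has the following property.
For every $n$ and every fixed injection pattern of type $(\frac1{20},2)$, every packet has expected latency at most~$46$.
\end{theorem}

\begin{proof}
Divide time into windows of $20$ rounds, so that at most three packets arrive in each.
Windows are served in order, each as soon as it has ended and the previous one has been served.
The \emph{contenders} are the stations that still hold a packet from the window being served.

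Service alternates between two kinds of rounds.
In the first, all contenders transmit, and silence ends the service.
In the second, each contender transmits with probability~$1/2$.
If a contender remains, a round of the second kind delivers a packet with probability at least~$3/8$.

The service times are independent.
Each is stochastically dominated by $S=1+2(Y_1+Y_2+Y_3)$, where the $Y_i$ are independent geometric variables with mean~$8/3$.
We have $\mathbb E S=17$ and $\operatorname{Var}S=160/3$.
Kingman's bound~\cite{Kingman} states that an initially empty queue, with one arrival every $A>\mathbb ES$ time units and independent service times distributed as~$S$, has expected waiting times at most $\operatorname{Var}S/(2(A-\mathbb ES))$.
For $A=20$ this is less than~$9$.
The expected latency is thus at most $20+9+17=46$.
\end{proof}

For the same channel and the same class of injection patterns, Theorem~\ref{thm:main} gives average latency $\Omega(n)$ for every deterministic algorithm.

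\section{Conclusion}
\label{sec:conclusion}

At every fixed injection rate and burstiness at least~$2$, visiting all the stations in turn gives the best order of latency that a deterministic algorithm can achieve.
Measuring average latency in place of worst-case latency does not change the dependence on~$n$.
At small constant rates, with collision detection and no jamming, randomization removes this dependence altogether.

We have not determined how the constant depends on a small rate.
Without jamming, for $\beta=2$ and large~$n$, the optimal latency divided by $n$ lies between $2^{-2^{\cO(1/\rho^2)}}$ and $2^{-\Omega(1/\rho)}$.
Theorem~\ref{thm:main} is therefore an asymptotic statement, and it says little about networks of practical size.
The second exponential arises because one answer may discard mass of order~$1/\theta$, while a hot element returns only about $\log(1/\theta)$ bits to the probability~$Z$.

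Corollary~\ref{cor:optimal} gives the dependence on the slack for worst-case latency only, and we do not claim it for average latency.
Conjecture~3 of~\cite{ACKR}, on the stability of non-adaptive algorithms under jamming, is not addressed here.

\end{document}
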